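# MULTIUSER OPTIMIZATION AT UNEQUAL SPEEDS: OPTIMAL DISTRIBUTED ALGORITHMS AND LOWER BOUNDS FOR MONOTONE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex multiuser problems with coupled costs and constraints lead to monotone variational inequalities in which each user evaluates only its own block of the map. We determine, up to absolute constants, how fast this class of problems can be solved when users have arbitrary, known evaluation and communication times. For an $L$-Lipschitz monotone map on a product of compact convex sets, the optimal expected gap at time $T$ is of order $LD\mathcal S/T$, once $T$ is at least six times the longest round trip. Here $D$ is the radius of the feasible set, and $\mathcal S$ is the sum, over $s\ge1$, of the joint radius of the users whose round trip to the best hub takes at least $s$ ticks. We also find the optimal linear rate under user-specific Tikhonov regularization with parameters at most $L$. Both rates are attained by a single-timescale projection method in which users disclose only their decisions. The lower bounds hold on every network, in sufficiently high dimension, for all randomized algorithms that start a bounded number of evaluations per tick. Finally, for nondecreasing $\varphi$, an error bound that charges each user $\varphi(\tau)$ for its own round trip $\tau$ is attainable on all networks if and only if $\sum_s s/\varphi(s)<\infty$. In that case it is attained by users who know nothing of one another's speeds or steplengths.

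## 1. Introduction

We study the time that $N$ users need to solve a coupled convex problem when some are much slower, or much farther away, than others. The motivating problem is

$$
\begin{aligned}
\text{minimize}\quad & f(x)=\sum_{i} f_i(x_i)+c(x)\\
\text{subject to}\quad & d_j(x)\le 0 \ \text{ for all } j,\qquad x_i\in X_i\ \text{ for all } i,
\end{aligned}
\tag{1.1}
$$

where $f_i$ and $X_i$ are private to user $i$. Koshal, Nedić and Shanbhag [10] treat (1.1) as a monotone variational inequality. They seek methods that keep user data private, run on one timescale, and need little agreement on parameters. Their regularized method lets steplengths and regularization parameters differ within a range. They close by asking how the efficient methods of Nemirovski [14] and Nesterov [15] behave with user-specific steplengths.

If all users move in lockstep, unequal constant steplengths amount to a change of metric. The harder question arises when users work at different paces, so that lockstep makes everyone wait for the slowest. We ask how much of this waiting is unavoidable, and how much coordination is needed to avoid the rest.

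Let $\tau_i$ be the time for a point to travel from a hub to user $i$, be evaluated there, and for the reply to return. Let $D_i$ be the radius of $X_i$ and $D^2=\sum_iD_i^2$. We prove three results for $L$-Lipschitz monotone maps, in the model of Section 2, for horizons $T$ of at least six times the longest round trip.

First, the optimal worst-case expected gap at time $T$ is of order

$$
\frac{LD\mathcal S}{T},\qquad \mathcal S=\min_{\text{hub}}\ \sum_{s\ge1}\Big(\sum_{i:\,\tau_i\ge s}D_i^2\Big)^{1/2}. \tag{1.2}
$$

Second, suppose user $i$ regularizes with a parameter $\nu_i\in(0,L]$. Put $\kappa_i=L/\nu_i$ and place the hub at a user with the largest $\kappa_i$. The optimal linear rate then has a time constant of order

$$
\Theta=\sqrt{\kappa_{\max}\mathcal A},\qquad \mathcal A=\operatorname{area}\Big(\bigcup_i\,[0,\tau_i^2]\times[0,\kappa_i]\Big). \tag{1.3}
$$

Lockstep methods give $LD^2\tau_{\max}/T$ and $\kappa_{\max}\tau_{\max}$, which can be larger by polynomial factors. The constants in (1.2) and (1.3) depend neither on $N$ nor on the network.

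Third, for nondecreasing $\varphi$, a bound of order $(L/T)\sum_i\varphi(\tau_i)D_i^2$ is attainable on all networks exactly when $\sum_ss/\varphi(s)<\infty$. Thus even a central planner cannot attain $\varphi(\tau)=\tau^2\log(2\tau)$. Yet $\varphi(\tau)=\tau^2\log^2(2\tau)$ is attained when each user sets its steplength from $L$ and its own $\tau_i$.

The closest earlier result is [25], which shows that a single delay $\tau$ on the whole map multiplies the optimal error by $\tau$. Luo, Rodomanov and Stich [12] count communication rounds and user-specific oracle costs for distributed saddle problems and variational inequalities. Separate oracle counts are also known for two blocks in minimization [11] and for the terms of a saddle function [17]. Further related work covers randomized block methods [5], delayed learning in games [2, 6], asynchronous minimization [3, 8, 22], and optimal time for sums of functions and for stochastic gradients [19, 21]. We know of no earlier matching bounds for monotone problems with arbitrary user-specific times.

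Several of our tools are borrowed. The extrapolation step descends from [13, 18], and its use against delays from [7, 9]. Canceling gradient variation against the movement of the iterates follows [20], and attraction to an older iterate is used for variance reduction in [1]. The lower bounds build on bilinear chains [16], on multilevel orthogonality estimates of the kind used in [4], and on hiding coordinates along random directions [23, 24]. Two ingredients are new. Every user is damped at all time lags, with weights matched to the slower users. The hard problem superposes one chain for each latency scale while keeping a bounded Lipschitz constant.

Section 2 sets up the model. Section 3 presents the method and its error bounds, and Section 4 proves the lower bounds. Section 5 works out three examples, and Section 6 concludes. All norms without a subscript are Euclidean, and time is measured in integer ticks.

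## 2. Problem Formulation

Let $X=X_1\times\cdots\times X_N$, let $F=(F_1,\dots,F_N)$ be a map on $X$, and let $x^0\in X$ be a public starting point.

**Assumption 1.** *Each $X_i$ is compact and convex, and $\|x_i-x_i^0\|\le D_i$ on $X_i$, where $D_i>0$. The map $F$ is monotone and $L$-Lipschitz on $X$.*

We measure the error of $x\in X$ by
$$\operatorname{Gap}(x)=\max_{u\in X}F(u)^T(x-u)\ \ge 0 .$$
For points $x^1,\dots,x^n$ with average $\bar x$, monotonicity gives

$$
\operatorname{Gap}(\bar x)\le \frac{R_n}{n},\qquad R_n=\max_{u\in X}\sum_{k=1}^nF(x^k)^T(x^k-u). \tag{2.1}
$$

**Example 1.** Suppose the functions in (1.1) are convex with Lipschitz gradients, and let $\lambda^*$ be an optimal multiplier. For each constraint add a user who sets a price $\lambda_j\in[0,\Lambda_j]$, where $\Lambda_j\ge\lambda_j^*+1$. With $\mathcal L=f+\lambda^Td$, the map $F=(\nabla_x\mathcal L,-d)$ is monotone and Lipschitz on the resulting compact set (see [10, Lemma 3.4]). Since $\mathcal L$ is convex–concave,
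$$f(\bar x)-f^*+\sum_j\Lambda_j\max\{0,d_j(\bar x)\}\le R_n/n .$$
Also $f(\bar x)-f^*\ge-\sum_j\lambda_j^*\max\{0,d_j(\bar x)\}$. Hence $R_n/n$ bounds both the excess cost and the total constraint violation.

**Assumption 2.** *User $i$ evaluates $F_i$ at a point of $X$ in $h_i\ge1$ ticks. A message from $i$ reaches $i'$ in $\delta_{ii'}\ge0$ ticks, where $\delta_{ii}=0$ and $\delta$ satisfies the triangle inequality.*

We do not assume that $\delta$ is symmetric. For a user $o$, called the *hub*, define
$$
\tau_i(o)=\delta_{oi}+h_i+\delta_{io},\qquad D(s;o)=\Big(\sum_{i:\,\tau_i(o)\ge s}D_i^2\Big)^{1/2},\qquad \mathcal S(o)=\sum_{s\ge1}D(s;o).
$$
Let $\mathcal S=\min_o\mathcal S(o)$ and $\bar\tau=\max_{i,o}\tau_i(o)$. We omit $o$ when it is fixed.

We next specify the algorithms covered by the lower bounds. Fix an integer $Q\ge1$. In the *slot* $(i,k)$, $k\ge0$, user $i$ may start up to $Q$ evaluations, even while earlier ones are running. Write
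$$(i',k')\prec(i,k)\quad\text{if}\quad k'+h_{i'}+\delta_{i'i}\le k .$$
This relation is transitive. The points evaluated in a slot are arbitrary measurable functions of a shared random seed and of the answers from preceding slots. The output $\hat x\in X$ at time $T$ may depend on the seed and on all slots with $k+h_i\le T$, which we call *completed*. All data other than $F$ are public. Thus computation, message size and coordination are unrestricted.

In the *regularized problem*, user $i$ has a parameter $\nu_i\in(0,L]$. Let $Vx=(\nu_ix_i)_i$ and $\|x\|_V^2=x^TVx$. We seek the unique $x^*\in X$ such that

$$
(F(x^*)+Vx^*)^T(x-x^*)\ge0\qquad\text{for all }x\in X. \tag{2.2}
$$

For this problem the hub is a user with $\kappa_o=\kappa_{\max}$. The area in (1.3) is
$$\mathcal A=\sum_{s\ge1}(2s-1)\max\{\kappa_i:\tau_i\ge s\},$$
where an empty maximum is zero. Since every $\kappa_i\ge1$, we have $\Theta\ge\tau_{\max}$.

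## 3. A Projection Method with Memory

Section 3.1 describes the method, and Section 3.2 derives the estimates for one user. We sum them in Section 3.3 for the monotone problem and in Section 3.4 for the regularized problem.

### 3.1. The method

The common parameters are a number $\rho\ge1$ and memory weights $w_s\ge0$, $s\ge1$. User $i$ has a steplength $\alpha_i>0$ and an integer period $p_i\ge\tau_i$. Without regularization we take $\nu_i=0$ and $\rho=1$. Set $x^k=x^0$ for $k\le0$, and define
$$w_{i,s}=w_s+\frac{\mathbf 1\{s=p_i\}}{\alpha_ip_i}.$$

Fix a user $i$ and write
$$p=p_i,\qquad q=\rho^{p},\qquad I_j=\{(j-1)p+1,\dots,jp\},\qquad a_j=\sum_{k\in I_j}\rho^k .$$
The user's decision is constant on each period: $x_i^k=z_j$ for $k\in I_j$.

At tick $jp$, $j\ge1$, the hub draws $\sigma_j\in I_j$ with $\mathbb P(\sigma_j=k)=\rho^k/a_j$, independently of all other draws. It sends the recorded vector $x^{\sigma_j}$ to the user, who evaluates $\hat g_j=F_i(x^{\sigma_j})$ and replies with $z_{j+2}$. With $\hat g_j=F_i(x^0)$ for $j\le0$, the decisions for $j\ge1$ are

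$$
\pi_j=\hat g_{j-2}+(q^{-1}+q^{-2})(\hat g_{j-2}-\hat g_{j-3}), \tag{3.1}
$$

$$
z_j=\operatorname*{argmin}_{z\in X_i}\ \sum_{k\in I_j}\rho^k\Big[\pi_j^Tz+\frac{\nu_i}2\|z\|^2+\frac12\sum_{s:\,k-s\notin I_j}w_{i,s}\|z-x_i^{k-s}\|^2\Big]. \tag{3.2}
$$

Step (3.2) is a single projected step from a weighted average of the user's own past decisions. If $w_s\equiv0$ and $\nu_i=0$, it projects $z_{j-1}-\alpha_ip\,\pi_j$ onto $X_i$.

The reply $z_{j+2}$ reaches the hub by tick $(j+1)p$, before it is needed. The decisions $z_1,z_2$ require only $F_i(x^0)$, so all users can supply them within $\tau_{\max}$ ticks. Tick $k$ of the method therefore takes place at real time $\tau_{\max}+k$. Each user runs one evaluation at a time, and the hub only records and forwards decisions.

### 3.2. Estimates for one user

Let $g^k=F(x^k)$ and $\Delta_j=\hat g_j-\hat g_{j-1}$. For a horizon $n$ and a sequence $v$, put
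$$\Gamma_s(v)=\sum_{k=1}^n\rho^k\|v^k-v^{k-s}\|^2 .$$

**Lemma 3.1.** *Let $n=Jp$. Suppose that $\mu_i=\sum_sw_{i,s}(\rho+\dots+\rho^s)$ is finite and that*

$$
\sum_sw_{i,s}(\rho^s-1)\le\nu_i. \tag{3.3}
$$

*Then, for every realization and every $u\in X_i$,*

$$
\sum_{j=1}^Ja_j\Big[\hat g_j^T(z_j-u)+\frac{\nu_i}2(\|z_j\|^2-\|u\|^2)\Big]\le\frac{\mu_i}2\|x_i^0-u\|^2+\frac{9\alpha_ip}2\sum_{j=1}^Ja_j\|\Delta_j\|^2-\frac12\sum_sw_s\Gamma_s(x_i).
$$

*Proof.* Let $r_k=\|x_i^k-u\|^2$. Compare the strongly convex objective of (3.2) at $z_j$ and at $u$. This gives
$$
a_j\Big[\pi_j^T(z_j-u)+\frac{\nu_i}2(\|z_j\|^2-\|u\|^2)\Big]\le\frac12\sum_{k\in I_j}\rho^k\Big[-\nu_ir_k+\sum_sw_{i,s}\big(r_{k-s}-r_k-\|x_i^k-x_i^{k-s}\|^2\big)\Big].
$$
The inner sum may run over all $s$, because its terms vanish when $k-s\in I_j$. Shifting the index gives
$$
\sum_{k=1}^n\rho^k(r_{k-s}-r_k)=(\rho^s-1)\sum_{k=1}^n\rho^kr_k+(\rho+\dots+\rho^s)r_0-\rho^s\sum_{k=n-s+1}^n\rho^kr_k .
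$$
We sum over $j$ and use (3.3). We retain the last term of this identity only for the extra weight $1/(\alpha_ip)$ at lag $p$. The left side of the lemma, with $\pi_j$ in place of $\hat g_j$, is then at most

$$
\frac{\mu_i}2r_0-\frac12\sum_sw_s\Gamma_s(x_i)-\frac1{2\alpha_ip}\Big[a_{J+1}\|z_J-u\|^2+\sum_{j=1}^{J-1}a_{j+1}\|z_{j+1}-z_j\|^2\Big]. \tag{3.4}
$$

It remains to bound the prediction error. Let $E_j=a_j\Delta_j+(a_j+a_{j-1})\Delta_{j-1}$. Then $E_0=0$. By (3.1) and $a_j=qa_{j-1}$, we have $a_j(\hat g_j-\pi_j)=E_j-E_{j-1}$. Hence
$$
\sum_{j=1}^Ja_j(\hat g_j-\pi_j)^T(z_j-u)=E_J^T(z_J-u)-\sum_{j=1}^{J-1}E_j^T(z_{j+1}-z_j).
$$
By Young's inequality, this quantity plus the last term of (3.4) is at most $\frac{\alpha_ip}2\sum_{j=1}^J\|E_j\|^2/a_{j+1}$. Finally,
$$\frac{\|E_j\|^2}{a_{j+1}}\le a_{j-1}\big(\|\Delta_j\|+2\|\Delta_{j-1}\|\big)^2\le3a_j\|\Delta_j\|^2+6a_{j-1}\|\Delta_{j-1}\|^2,$$
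and $\Delta_0=0$. □

**Lemma 3.2.** *Let $n=Jp$. For every fixed $u$ and every $j\ge1$,*

$$
\mathbb E\,a_j\hat g_j^T(z_j-u)=\mathbb E\sum_{k\in I_j}\rho^k(g_i^k)^T(x_i^k-u).
$$

*Moreover,*

$$
p\sum_{j=1}^Ja_j\mathbb E\|\Delta_j\|^2\le q\sum_{s<2p}\mathbb E\,\Gamma_s(g_i).
$$

*Proof.* The draw $\sigma_j$ first affects $z_{j+2}$. By induction on $k$, it affects no $x^k$ with $k\le(j+1)p$. So $(x^k)_{k\le jp}$ is independent of $(\sigma_{j-1},\sigma_j)$, and the first claim follows.

Each value of $\sigma_{j-1}$ has probability at most $q/p$. Therefore
$$a_j\mathbb E\|\Delta_j\|^2\le\frac qp\sum_{k\in I_j}\sum_{l\in I_{j-1}}\rho^k\,\mathbb E\|g_i^k-g_i^l\|^2 .$$
This also holds for $j=1$, since $g_i^l=\hat g_0$ on $I_0$. Here $1\le k-l<2p$, and summing over $j$ gives the second claim. □

The coupling between users enters through one inequality. With $\bar\alpha_s=\max\{\alpha_i:2p_i>s\}$, the Lipschitz property gives

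$$
\sum_i\alpha_i\sum_{s<2p_i}\Gamma_s(g_i)\le\sum_s\bar\alpha_s\Gamma_s(g)\le L^2\sum_s\bar\alpha_s\Gamma_s(x). \tag{3.5}
$$

A slow user's error thus depends on how far all users move over lags up to twice its period. The memory terms in Lemma 3.1 cancel exactly this movement.

### 3.3. Error bounds for monotone problems

Let $\varphi:\{1,2,\dots\}\to(0,\infty]$ be nondecreasing, finite at every $\tau_i$, and such that $S_\varphi=\sum_ss/\varphi(s)<\infty$. Let $p_i$ be the least power of two with $p_i\ge\tau_i$, and set

$$
\rho=1,\qquad\alpha_i=\frac1{L\varphi(\tau_i)},\qquad w_s=\frac{10L}{\varphi(\lceil s/4\rceil)}. \tag{3.6}
$$

If $\varphi$ is fixed in advance, a user needs only $L$ and its own $\tau_i$ to apply this rule.

**Theorem 3.3.** *Let Assumptions 1–2 hold, fix any hub, and let $T\ge6\bar\tau$. Let $n$ be the largest power of two not exceeding $T-\tau_{\max}$. Under (3.6), the average $\bar x$ of $x^1,\dots,x^n$ is available at time $T$, and*

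$$
\mathbb E\operatorname{Gap}(\bar x)\le\frac{\mathbb E R_n}{n}\le\frac{5L}{2T}\sum_i\big(\varphi(\tau_i)+80S_\varphi\big)D_i^2 .
$$

*Proof.* We have $n\ge2T/5>p_i$, so every $p_i$ divides $n$. If $2p_i>s$, then $\tau_i\ge\lceil s/4\rceil$. Hence $w_s\ge10L^2\bar\alpha_s$. Condition (3.3) is trivial, and $\mu_i\le1/\alpha_i+160LS_\varphi$.

Fix $i$ and let $\xi_j=\sum_{k\in I_j}g_i^k-p\hat g_j$. For every $u\in X_i$,
$$
\sum_{k=1}^n(g_i^k)^T(x_i^k-u)\le\sum_jp\,\hat g_j^T(z_j-u)+\sum_j\xi_j^T(z_j-x_i^0)+\frac{D_i^2}{2\alpha_i}+\frac{\alpha_i}2\Big\|\sum_j\xi_j\Big\|^2 .
$$
Given all draws other than $\sigma_j$, the vector $\xi_j$ has mean zero, while $z_j$ and $\xi_1,\dots,\xi_{j-1}$ are fixed. So the second sum on the right has mean zero, and
$$
\mathbb E\Big\|\sum_j\xi_j\Big\|^2=\sum_j\ \sum_{k,l\in I_j,\ l<k}\mathbb E\|g_i^k-g_i^l\|^2\le\sum_{s<p}\mathbb E\,\Gamma_s(g_i).
$$
Apply Lemma 3.1, maximize over $u$, take expectations, and use Lemma 3.2. Summing over the users gives
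$$
\mathbb ER_n\le\sum_i\Big(\frac{\mu_i}2+\frac1{2\alpha_i}\Big)D_i^2+5\sum_i\alpha_i\sum_{s<2p_i}\mathbb E\,\Gamma_s(g_i)-\frac12\sum_sw_s\mathbb E\,\Gamma_s(x).
$$
By (3.5), the last two terms have a nonpositive sum. Divide by $n$ and use (2.1). □

If the hub broadcasts the profile $D(s)$, then $\varphi$ can be fitted to the network.

**Corollary 3.4.** *In Theorem 3.3, take a hub with $\mathcal S(o)=\mathcal S$ and take $\varphi(s)=8Ds/D(s)$. Then $\mathbb E\operatorname{Gap}(\bar x)\le\mathbb ER_n/n\le65\,LD\mathcal S/T$.*

*Proof.* This $\varphi$ is nondecreasing, and $S_\varphi=\mathcal S/(8D)$. Moreover,
$$
\sum_i\frac{\tau_iD_i^2}{D(\tau_i)}=\sum_{s\ge1}\ \sum_{t=s}^{\tau_{\max}}\frac{D(t)^2-D(t+1)^2}{D(t)}\le\sum_{s\ge1}2D(s)=2\mathcal S .
$$
So the sum in Theorem 3.3 is at most $(16+10)D\mathcal S$. □

### 3.4. User-specific regularization parameters

For problem (2.2), set

$$
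\theta=\frac1{16\Theta},\qquad\rho=e^\theta,\qquad p_i=\tau_i,\qquad\alpha_i=\frac{3\theta}{\nu_i},\qquad w_s=10L^2\bar\alpha_s. \tag{3.7}
$$

**Theorem 3.5.** *Let Assumptions 1–2 hold and let $0<\nu_i\le L$ for all $i$. Under (3.7),*

$$
\sum_{k\ge1}\rho^k\,\mathbb E\|x^k-x^*\|_V^2\le\frac\rho{\rho-1}\|x^0-x^*\|_V^2. \tag{3.8}
$$

*In particular, $x^k\to x^*$ almost surely. At every time $T$ the users can output a point $\hat x$ with*
$$\mathbb E\|\hat x-x^*\|_V^2\le3e^{-T/(16\Theta)}\|x^0-x^*\|_V^2 .$$

*Proof.* Since $\theta\tau_{\max}\le1/16$, we have $\rho^{p_i}\le10/9$, and $\rho^s-1\le1.1\,\theta s$ for $s<2\tau_{\max}$. Grouping the lags $2t-2$ and $2t-1$ shows that $\sum_ss\bar\alpha_s\le6\theta\mathcal A/L$. Therefore
$$
\sum_sw_{i,s}(\rho^s-1)\le66\,\theta^2L\mathcal A+\frac{1.1\,\nu_i}3=\frac{66}{256}\,\frac L{\kappa_{\max}}+\frac{1.1\,\nu_i}3\le\nu_i .
$$
Thus (3.3) holds, and $\mu_i\le\rho\nu_i/(\rho-1)$. Monotonicity and (2.2) give
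$$
(g^k)^T(x^k-x^*)+\tfrac12\|x^k\|_V^2-\tfrac12\|x^*\|_V^2\ge\tfrac12\|x^k-x^*\|_V^2 .
$$

Let $n$ be a common multiple of the periods. Sum Lemma 3.1 over the users with $u=x_i^*$, and apply Lemma 3.2. The gradient variation of user $i$ has coefficient at most $5\alpha_i$, so the memory terms cancel it by (3.5). Letting $n\to\infty$ gives (3.8).

If $e^{\theta T}\le3$, output $x^0$. Otherwise let $n=T-\tau_{\max}$ and output the average of $x^1,\dots,x^n$ with weights proportional to $\rho^k$. By (3.8) and convexity, its expected relative squared error is at most $1/(\rho^n-1)\le3e^{-\theta T}$. □

Randomization is not needed if users may start one evaluation per tick. The hub then forwards every $x^k$, and the user takes $\hat g_j=\sum_{k\in I_j}\rho^kg_i^k/a_j$. Lemma 3.2 holds by convexity, and all the bounds become deterministic.

## 4. Lower Bounds

We now show that the bounds of Section 3 are optimal on every network. Section 4.1 constructs a bilinear problem, and Section 4.2 limits how fast an algorithm can explore it. Sections 4.3 and 4.4 draw the consequences.

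### 4.1. A multiscale problem

Let $\bar t$ be a power of two, $M$ a multiple of $\bar t$, and $0\le\omega\le2^{11}/\bar t$. Index the entries of $\mathbb R^M$ by $s=0,\dots,M-1$. A *scale* is a power of two $t\le\bar t$.

For $0\le j<M/t$, let $v_{t,j}$ be the unit vector that is proportional to $e^{-\omega s}$ on $jt\le s<(j+1)t$ and zero elsewhere. Put $v_{t,M/t}=0$. Let $B_t$ be the matrix with columns $(v_{t,j}-v_{t,j+1})/2$ for $0\le j<M/t$.

**Lemma 4.1.** *For all $y\in\mathbb R^M$, we have $\sum_t\|B_t^Ty\|^2\le121\|y\|^2$.*

*Proof.* Each $\|B_t\|\le1$, and at most 11 scales have $\omega t>1$. It suffices to bound the sum over the remaining scales, if any, by $94\|y\|^2$.

The spaces $Y_t=\operatorname{span}_jv_{t,j}$ decrease as $t$ grows, and $Y_1=\mathbb R^M$. Let $t\le t'$ and $\omega t'\le1$. Take $y\in Y_{t'}$ and put $c_j=v_{t,j}^Ty$. Within a block of length $t'$, the $t'/t$ coefficients $c_j$ form a geometric progression with ratio $e^{-\omega t}$. So each $c_j^2$ is at most $e^2t/t'$ times the sum of squares in its block. Separating differences inside blocks from those at block ends, we get
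$$
\|B_t^Ty\|^2=\frac14\sum_j(c_j-c_{j+1})^2\le\Big(\frac{(\omega t)^2}4+e^2\frac t{t'}\Big)\|y\|^2\le8\frac t{t'}\|y\|^2 .
$$

Now write an arbitrary $y$ as an orthogonal sum $\sum_{t'}y^{(t')}$ over the remaining scales. Here $y^{(t')}\in Y_{t'}$, and $y^{(t')}\perp Y_{2t'}$ except at the largest of these scales. Then $B_t^Ty^{(t')}=0$ for $t'<t$, so
$$\|B_t^Ty\|\le\sqrt8\sum_{t'\ge t}\sqrt{t/t'}\,\|y^{(t')}\| .$$
Young's convolution inequality gives the constant $8(1-2^{-1/2})^{-2}<94$. □

Fix a hub $o$, and let $t_i$ be the power of two with $t_i\le\tau_i<2t_i$. Choose a set of *active* users whose exponents $\log_2t_i$ all have the same parity, and let $\bar t$ be their largest $t_i$. Choose weights $\beta_i\ge0$ whose squares sum to at most one over the active users of each scale.

The hub owns $y\in\mathbb R^M$. Each active user, possibly including the hub, owns $x_i\in\mathbb R^{M/t_i}$. A user who owns nothing receives one idle coordinate, on which all maps below vanish. For $z=(x,y)$, define

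$$
Bx=\sum_i\beta_iB_{t_i}x_i,\qquad G(z)=\big(\gamma LB^Ty,\ -\gamma LBx+b\big),\qquad\gamma=2^{-10}, \tag{4.1}
$$

where $b$ is supported on $s<\bar t$. This is the primal-dual map of a linear coupling constraint. By Lemma 4.1, $\|B\|\le11$.

We split $G$ into *terms* $(s,\epsilon)$, where $0\le s<M$ and $\epsilon\in\{0,1\}$. Let $x^{[\epsilon]}$ keep the coordinates $x_{i,j}$ with $j\equiv\epsilon\pmod2$ and set the others to zero. Put
$$W_{s,\epsilon}z=\big((Bx^{[\epsilon]})_s,\ y_s\big)\in\mathbb R^2 .$$
The term *contains* $y_s$ and those $x_{i,j}$ with $j\equiv\epsilon$ and $jt_i\le s<(j+2)t_i$. With the rotation $\mathsf J(r,y)=(y,-r)$,

$$
G(z)=\gamma L\sum_{s,\epsilon}W_{s,\epsilon}^T\,\mathsf J\,W_{s,\epsilon}z+(0,b). \tag{4.2}
$$

The matrix $W$ obtained by stacking all $W_{s,\epsilon}$ has norm at most 11. The split by parity ensures that two distinct coordinates of the same $x_i$ never share a term.

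### 4.2. The speed of information

Give $y_s$ the *level* $s$, and give $x_{i,j}$ the level $(j+4)t_i$. For a slot $E=(i,k)$, let $H(E)=k+h_i+\delta_{io}$ be the time at which its answer can reach the hub. Let $\mathcal K(E)$ consist of the non-idle coordinates owned by $i$ with level at most $\bar t+8H(E)$.

**Lemma 4.2.** *Let $a$ be a coordinate owned by the user of slot $E$. Then $a\in\mathcal K(E)$ if $a$ is in the support of $(0,b)$. The same holds if some term contains both $a$ and a coordinate $a'\in\mathcal K(E')$ with $E'\prec E$.*

*Proof.* The first claim is immediate. For the second, let $i,i'$ be the users of $E,E'$, and let $(s,\epsilon)$ be the term. By the triangle inequality,

$$
H(E)-H(E')\ge\delta_{i'i}+h_i+\delta_{io}-\delta_{i'o}\ge\max\{0,\ \tau_i-\delta_{oi'}-\delta_{i'o}\}. \tag{4.3}
$$

An $x$-coordinate of scale $t$ in this term has its level in $(s+2t,s+4t]$. All such coordinates of one scale have the same index $j$, and hence the same level.

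Suppose $a=y_s$, or $a$ and $a'$ are both $x$-coordinates with $t_{i'}\ge t_i$. Then the level of $a$ does not exceed that of $a'$, and (4.3) finishes the proof.

Otherwise $a$ is an $x$-coordinate, and its level exceeds that of $a'$ by at most $4t_i$. Either $a'=y_s$, so that $i'=o$, or $t_{i'}\le t_i/4$, so that $\tau_{i'}<t_i/2$. In both cases (4.3) gives $8(H(E)-H(E'))\ge4t_i$. □

Call a coordinate *hidden* if it belongs to $\mathcal K(E)$ for no slot completed by time $T$. Completed slots have $H(E)\le T+\bar\tau$. Hence

$$
\text{if }T\ge\bar\tau,\text{ then every coordinate of level greater than }17T\text{ is hidden.} \tag{4.4}
$$

We also allow $G$ to be a direct sum of maps (4.1) with different hubs. We then take the union of their sets $\mathcal K(E)$. Lemma 4.2, statement (4.4) and the bound $\|W\|\le11$ remain valid.

To hide the coordinates, draw an independent uniform unit vector $u_a\in\mathbb R^n$ for each coordinate $a$, and put $Uz=(z_au_a)_a$. The owner of $a$ owns the corresponding copy of $\mathbb R^n$. Thus $U$ is an isometry that respects ownership.

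**Lemma 4.3.** *Fix $G$, $Q$, $T$, a number $\eta>0$, and a radius for each user. There are a dimension $n$ and a monotone $L$-Lipschitz map $G_\eta$ with $\sup_z\|G_\eta(z)-G(z)\|\le\eta$ for which the following holds. Let $X_i$ be the ball of the given radius about the origin, and let $F=UG_\eta U^T$. Then, for every algorithm, with probability at least $1-\eta$,*
$$|(U^T\hat x)_a|\le\eta\qquad\text{for all hidden }a .$$

*Proof.* In (4.2), replace $\mathsf Jv$ by $\vartheta\Psi(v/\vartheta)$, where $\Psi$ is the map of Lemma 7.1. The resulting map $G_\eta$ is monotone and has Lipschitz constant at most $5\cdot121\gamma L\le L$. For small $\vartheta>0$ it is uniformly within $\eta$ of $G$. Since $\Psi$ vanishes near zero, there is $\eta'\in(0,\eta]$ such that a term contributes nothing when all its coordinates have magnitude at most $\eta'$.

Consider a *censored run*, in which every answer in a slot $E$ has its blocks outside $\mathcal K(E)$ set to zero. Let $x$ be a point evaluated in a completed slot $E$, and let $a\notin\bigcup_{E'\prec E}\mathcal K(E')$. Condition on the seed and on all $u_{a'}$ with $a'\ne a$.

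Since $\prec$ is transitive, $x$ is computed from the slots preceding $E$ alone. Their censored answers depend on $u_a$ only through its inner products with the points evaluated in them. Lemma 7.2 therefore gives
$$\mathbb E(U^Tx)_a^2\le R^2(NQT+1)/n,$$
where $R$ is the largest radius. The same bound holds for the output and any hidden coordinate. The number of these quantities does not depend on $n$. By Markov's inequality, for large $n$ all have magnitude at most $\eta'$ with probability at least $1-\eta$.

On this event, a term can contribute in slot $E$ only if it contains a coordinate of $\bigcup_{E'\prec E}\mathcal K(E')$. By Lemma 4.2, censoring then removes only zero blocks. By induction on time, the censored run coincides with the true run. □

### 4.3. Monotone problems

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Fix a network satisfying Assumption 2, positive numbers $L,D_1,\dots,D_N$, an integer $Q$, and $T\ge\bar\tau$. There are Euclidean balls $X_i$ of radii $D_i$ about $x^0=0$ such that, for every algorithm, some monotone $L$-Lipschitz map $F$ gives*
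$$\mathbb E\operatorname{Gap}(\hat x)\ge c\,LD\mathcal S/T .$$

*Proof.* Let $\omega=0$, and let $M$ be the power of two in $[17T,34T)$. We build one map (4.1) for each hub $o$.

Fix $o$ and put $D_{[t]}^2=\sum_{i:\,t_i=t}D_i^2$. Since $D(s;o)\le\sum_{t:\,2t>s}D_{[t]}$, we have $\mathcal S(o)\le2\sum_ttD_{[t]}$. Activate all users of the parity that contributes more to this sum, so that
$$\sum_{t\text{ active}}tD_{[t]}\ge\mathcal S(o)/4 .$$
Set $\beta_i=D_i/D_{[t_i]}$, and define $z^\circ=(x^\circ,y^\circ)$ by
$$
x^\circ_{i,j}=\frac{D_iD_o}{2D}\sqrt{\frac{t_i}M},\qquad y_s^\circ=-\frac{D_o}{2\sqrt M}.
$$
The columns of $B_t$ sum to $v_{t,0}/2$. So $b=\gamma LBx^\circ$ is supported on $s<\bar t$, and with this choice $G(z^\circ)=(\gamma LB^Ty^\circ,0)$.

The entries of each column of $B_t$ sum to zero, except in the last column, where they sum to $\sqrt t/2$. Hence $G(z^\circ)$ is supported on the last coordinates of the vectors $x_i$. These have level above $M$, so they are hidden by (4.4). Moreover,
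$$
-G(z^\circ)^Tz^\circ=\frac{\gamma LD_o^2}{8MD}\sum_{t\text{ active}}tD_{[t]}\ge\frac{\gamma LD_o^2\,\mathcal S}{32MD}.
$$

Now take the direct sum over all $o$, and denote it again by $G$ and $z^\circ$. The part of $z^\circ$ owned by user $i$ has squared norm at most
$$\frac{D_i^2}4+\sum_o\frac{D_i^2D_o^2}{4D^2}\le D_i^2,$$
so $Uz^\circ\in X$. By Lemma 4.3, with probability at least $1-\eta$,
$$
\operatorname{Gap}(\hat x)\ge G_\eta(z^\circ)^T(U^T\hat x-z^\circ)\ge\frac{\gamma LD\mathcal S}{32M}-O(\eta).
$$
The implied constant depends on neither $n$ nor the algorithm. The gap is always nonnegative, so for small $\eta$ the claimed bound holds on average over $U$. It therefore holds for some fixed $U$. □

Together with Corollary 3.4, this proves (1.2). It also determines which user-by-user guarantees are possible.

Fix $Q$. Call a nondecreasing function $\varphi:\{1,2,\dots\}\to(0,\infty)$ *attainable* if there is a constant $C$ with the following property. For every network, hub, feasible set, $L$, and $T\ge6\bar\tau$, some algorithm guarantees under Assumption 1 that
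$$\mathbb E\operatorname{Gap}(\hat x)\le\frac{CL}T\sum_i\varphi(\tau_i)D_i^2 .$$

**Corollary 4.5.** *The function $\varphi$ is attainable if and only if $\sum_ss/\varphi(s)<\infty$. In that case it is attained by rule (3.6), in which each user needs only $L$, $\varphi$ and its own round-trip time.*

*Proof.* Sufficiency follows from Theorem 3.3 and $\varphi(\tau_i)\ge\varphi(1)>0$.

For necessity, let $S_J=\sum_{j=1}^J4^j/\varphi(2^j)$. Take users $0,\dots,J$ with $\delta\equiv0$ and $h_j=2^j$. Let $D_0=\sqrt{S_J}$, and let $D_j=2^j/\varphi(2^j)$ for $j\ge1$. Then
$$D\ge\sqrt{S_J},\qquad \mathcal S\ge\sum_{j=1}^J2^{j-1}D_j=\frac{S_J}2,\qquad \sum_j\varphi(\tau_j)D_j^2=(\varphi(1)+1)S_J .$$
Theorem 4.4 gives $c\sqrt{S_J}\le2C(\varphi(1)+1)$ for every $J$. Since $\sum_{s\ge2}s/\varphi(s)\le2\sup_JS_J$, the series converges. □

### 4.4. Regularized problems

**Theorem 4.6.** *There is an absolute constant $C$ with the following property. Fix a network satisfying Assumption 2, parameters $0<\nu_i\le L$, an integer $Q$, and $T\ge\bar\tau$. There are Euclidean balls $X_i$ about $x^0=0$ such that, for every algorithm, some monotone $L$-Lipschitz map $F$ has $x^*\ne x^0$ and*
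$$\mathbb E\|\hat x-x^*\|_V^2\ge\tfrac13e^{-CT/\Theta}\|x^0-x^*\|_V^2 .$$

*Proof.* Let $\kappa_o=\kappa_{\max}$. For each value of $t_i$, select one user with the largest $\kappa_i$. The rectangles $[0,4t_i^2]\times[0,\kappa_i]$ of the selected users cover the union in (1.3). Activating the selected users of the better parity, with $\beta_i=1$, gives $\sum_{i\text{ active}}\kappa_it_i^2\ge\mathcal A/8$. Define $\omega>0$ by

$$
\gamma^2\kappa_o\sum_{i\text{ active}}\kappa_i\sinh^2(\omega t_i/2)=1. \tag{4.5}
$$

Since $\sinh r\ge r$ and all $\kappa_i\ge1$, we get $\omega\bar t\le2/\gamma=2^{11}$ and $\omega\le6/(\gamma\Theta)$.

Let $y^\circ_s=e^{-\omega s}$ and $x_i^\circ=-\gamma\kappa_iB_{t_i}^Ty^\circ$, with idle coordinates zero. For each scale $t$, the vector $y^\circ$ is a combination of the $v_{t,j}$ with coefficients in geometric progression of ratio $e^{-\omega t}$. Consequently
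$$
(B_tB_t^Ty^\circ)_s=-\sinh^2(\omega t/2)\,y_s^\circ\qquad\text{for }t\le s<M-t,
$$
and, as $M\to\infty$,
$$\|B_t^Ty^\circ\|^2\le\sinh^2(\omega t/2)\|y^\circ\|^2+o(1).$$

The $x$-part of $G(z^\circ)+Vz^\circ$ is zero. Its $y$-part is
$$\nu_o\Big(y^\circ+\gamma^2\kappa_o\sum_i\kappa_iB_{t_i}B_{t_i}^Ty^\circ\Big)+b .$$
By (4.5), the first summand vanishes for $\bar t\le s<M-\bar t$. Choose $b$ to cancel it for $s<\bar t$. The remaining entries tend to zero as $M\to\infty$. Using (4.5) once more, we obtain
$$
\|G(z^\circ)+Vz^\circ\|=o(1),\qquad\|z^\circ\|_V^2\le2\nu_o\|y^\circ\|^2+o(1).
$$

Apply Lemma 4.3 with radii large enough that $Uz^\circ\in X$. By strong monotonicity and (2.2),
$$\|x^*-Uz^\circ\|\le\big(\|G(z^\circ)+Vz^\circ\|+\eta\big)/\nu_{\min}.$$
By (4.4), the coordinates $y_s$ with $s\ge18T$ are hidden. Thus, with probability at least $1-\eta$,
$$
\|\hat x-x^*\|_V^2\ge\nu_oe^{-36\omega T}\|y^\circ\|^2-o(1),
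$$
while $\|x^*\|_V^2\le2\nu_o\|y^\circ\|^2+o(1)$ for every $U$. These remainders tend to zero as $\eta\to0$ and then $M\to\infty$, uniformly in $U$ and in the algorithm. Taking $M$ large and $\eta$ small, and averaging over $U$, proves the claim with $C=216/\gamma$. □

## 5. Case Study

We evaluate the optimal rates on three networks with $\delta\equiv0$, so that $\tau_i=h_i$.

*One slow user.* Let all $N$ users have the same radius. Let one have $h_i=\tau$ and the others $h_i=1$. Then $\mathcal S=D(1+(\tau-1)/\sqrt N)$. A user that is $\sqrt N$ times slower than the rest costs only a constant factor, whereas lockstep loses a factor $\sqrt N$.

*Many speeds.* Let $h_j=2^j$ and $D_j=2^{-j}$ for $j=0,\dots,J$, where $J\ge1$. If the users were uncoupled, their total gap would be $O(L/T)$. Lockstep gives $O(2^JL/T)$. The optimal gap is of order $JL/T$, so the costs of the different speeds add up although the users work in parallel.

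*Unequal regularization.* Let one user have $(h_1,\kappa_1)=(1,K)$ and another $(h_2,\kappa_2)=(K,1)$. Alone, each has a time constant of order $K$, and lockstep gives $K^2$. Here $\mathcal A=K^2+K-1$, so the optimal time constant is of order $K^{3/2}$.

## 6. Summary and conclusions

For Lipschitz monotone problems on an arbitrary network with known evaluation and communication times, we have shown the following.

(1) For $T\ge6\bar\tau$, the optimal expected gap is of order $LD\mathcal S/T$ (Corollary 3.4 and Theorem 4.4).

(2) With regularization parameters $\nu_i\in(0,L]$, the optimal linear rate has a time constant of order $\sqrt{\kappa_{\max}\mathcal A}$ (Theorems 3.5 and 4.6).

(3) Every attainable guarantee of the form $(CL/T)\sum_i\varphi(\tau_i)D_i^2$, with $\varphi$ nondecreasing, is attained up to its constant with locally chosen steplengths. One series test decides which $\varphi$ qualify (Corollary 4.5).

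The upper bounds apply to problem (1.1) through Example 1. The lower bounds concern the full monotone class, with a dimension that is large relative to the number of evaluations. Their instances are arbitrarily small uniform perturbations of bilinear primal-dual maps, and they do not exclude faster methods for special subclasses such as gradient maps. We leave open whether a deterministic method can attain these rates with only one evaluation in progress per user.

## 7. Appendix

**Lemma 7.1.** *There is a monotone 5-Lipschitz map $\Psi:\mathbb R^2\to\mathbb R^2$ that vanishes on the unit disk and satisfies $\|\Psi(v)-\mathsf Jv\|\le10$ for all $v$.*

*Proof.* With $r=\|v\|$, let $\Psi(v)=\chi(r)v/r+\zeta(r)\mathsf Jv$, where
$$\chi(r)=2\min\{(r-1)_+,3\},\qquad \zeta(r)=\min\{(r-2)_+/2,1\}.$$
The last two properties are immediate. Away from the circles $r=1,2,4$, the Jacobian in the orthonormal basis $(v/r,\mathsf Jv/r)$ is
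$$
\begin{pmatrix}\chi'&-\zeta\\ \zeta+r\zeta'&\chi/r\end{pmatrix}.
$$
Its norm is at most $2+3$. Its symmetric part is diagonal and nonnegative unless $2<r<4$. In that range the diagonal entries are at least one and the off-diagonal entry is $r/4\le1$. So the symmetric part is always positive semidefinite. The map is continuous and a segment meets the circles in finitely many points, so integration along segments completes the proof. □

**Lemma 7.2.** *Let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $K\le n$. Let $v_1,\dots,v_K$ have norm at most $R$, where each $v_l$ is a measurable function of $u^Tv_1,\dots,u^Tv_{l-1}$. Then $\mathbb E(u^Tv_K)^2\le R^2K/n$.*

*Proof.* By the Gram–Schmidt process, choose orthonormal $e_1,\dots,e_K$ such that $v_l\in\operatorname{span}(e_1,\dots,e_l)$ and $e_l$ depends only on $u^Te_1,\dots,u^Te_{l-1}$. Given these inner products, induction and rotational invariance show that the remaining component of $u$ is uniform on a sphere in the orthogonal complement of $e_1,\dots,e_{l-1}$. So $(u^Te_l)_{l\le K}$ has the law of the first $K$ coordinates of $u$, and its expected squared norm is $K/n$. □
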